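# Necessary and Sufficient Conditions for the Consistency of Local Similarity Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the local similarity discriminant analysis (local SDA) classifier converges to the Bayes risk. Its consistency was previously established for purely atomic distributions. We prove almost sure consistency under two label-free conditions on nearest-neighbor dissimilarities. The dissimilarity need not be symmetric or metric, and the conditions cover atoms, densities, densities on manifolds, regular fractals, and their mixtures. For powers of a norm on $\mathbb R^D$, the same conditions are necessary for consistency over all label distributions and all the usual neighborhood sizes. We also construct a problem on the real line for which local SDA, unlike k-NN, is inconsistent even when the best neighborhood size is chosen in hindsight. A simple regularization removes these failures.

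## 1. Consistency in Similarity-based Classification

A similarity-based classifier sees its samples only through pairwise comparisons. Local SDA [Cazzanti & Gupta, 2007] is a generative classifier of this kind. It finds the $k$ training samples most similar to the test sample, selects a centroid for each class among them, and fits maximum entropy models to the similarities to those centroids.

Cazzanti and Gupta proved that its error converges to the Bayes error when the similarity is discrete and each test point has positive probability of recurring exactly. Under that hypothesis the neighborhood eventually consists of copies of the test point, and the classifier reduces to a vote. Without exact copies, one must control ratios of fitted likelihoods whose scale parameters all tend to zero.

In this paper we find the conditions under which this can be done. Let $R_1\le\dots\le R_n$ be the ordered dissimilarities from a random test sample to $n$ training samples. The conditions are

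$$\lim_{M\to\infty}\limsup_{n\to\infty}P(R_M<2R_1)=0,\tag{N1}$$

$$\lim_{M\to\infty}\limsup_{n\to\infty}P(R_2>MR_1)=0.\tag{N2}$$

The first says that boundedly many samples are about as close as the nearest one. The second says that the two nearest samples are comparably close. Together they imply strong consistency whenever $k\to\infty$ and $k/n\to0$ (Theorem 1). For powers of a norm on $\mathbb R^D$, no weaker condition on the sample distribution gives this conclusion, even in expectation (Theorem 2).

Section 2 reviews related work. Section 3 defines the classifier, and Section 4 gives examples. We prove sufficiency in Section 5. Section 6 treats necessity, cross-validation and regularization. We end with the questions that remain open.

## 2. Prior Research in the Consistency of Local Classifiers

Later work on local SDA introduced regularized, Bayesian and pairwise versions [Cazzanti & Gupta, 2009, Sadowski et al., 2010] and compared it with other similarity-based methods [Chen et al., 2009]. We know of no consistency theorem for it beyond the atomic case.

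Much more is known about voting rules. The k-NN rule is consistent for every distribution on $\mathbb R^D$ [Stone, 1977, Devroye et al., 1994]. In metric spaces it is consistent when the Lebesgue differentiation theorem holds [Cérou & Guyader, 2006], and strongly so if also $k/\log n\to\infty$ [Chaudhuri & Dasgupta, 2014]. Among complete separable spaces, it is universally consistent exactly in those of sigma-finite Nagata dimension [Pestov, 2025]. Conditions on neighborhoods of fixed probability were recently used for k-NN regression [Györfi et al., 2026].

Another approach votes within Voronoi cells, and is universally consistent in every separable metric space [Hanneke et al., 2021, Györfi & Weiss, 2021]. None of these results transfers to local SDA, which multiplies each vote by an unbounded likelihood. We show that their analogues for local SDA are false already on the line.

Several of our tools have earlier sources. Lemma 2 is a form of Stone's lemma that uses enlarged balls, as in non-doubling harmonic analysis [Nazarov et al., 1998]. Bounded differences were used for strong consistency by [Devroye et al., 1994]. The necessity proof uses Stone's cone argument and well-separated pairs [Callahan & Kosaraju, 1995]. The ratio $R_2/R_1$ is familiar from dimension estimation [Facco et al., 2017].

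## 3. Local SDA

Write $d=s_{max}-s$ for the dissimilarity on the sample space $\mathcal B$. We assume that $\mathcal B$ has a separable metric $\rho$, that $d$ is Borel, and that $d$ lies between two positive multiples of $\rho^\beta$ for some $\beta>0$. The classifier does not know $\rho$. Apart from separability and measurability, this asks only that $d$ vanish exactly on the diagonal and satisfy symmetry and the triangle inequality up to constant factors [Macías & Segovia, 1979]. It gives a constant $K\ge1$ with

$$d(x,z)\le K\max\{d_-(x,y),\,d_-(y,z)\},\qquad d_-(x,y)=\min\{d(x,y),d(y,x)\}.\tag{1}$$

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with labels in $\{1,\dots,G\}$. Let $\nu$ be the law of $X$ and $\eta_g(x)=P(Y=g\mid X=x)$. For a test point $x$, let $N$ index its $k$ nearest training samples, with ties broken by index. Let $N_g\subseteq N$ index those of class $g$, and put $k_g=|N_g|$.

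For each class $h$ present in $N$, the centroid $\mu_h$ is a class $h$ neighbor minimizing $\sum_{i\in N_h}d(X_i,\mu_h)$. For present classes, put

$$t_h=d(x,\mu_h),\qquad m_{gh}=\frac1{k_g}\sum_{i\in N_g}d(X_i,\mu_h),\qquad \bar d_g=\frac1{k_g}\sum_{i\in N_g}d(x,X_i).$$

We use the continuous-range form of the model, which Cazzanti and Gupta mention but do not analyze. The maximum entropy density on $[0,\infty)$ with mean $m>0$ is $f_m(t)=e^{-t/m}/m$. For $m=0$ the fitted law is a point mass, and $f_0(t)=I_{\{t=0\}}$. The score of a present class is

$$S_g=\hat P(g)\prod_{h\text{ present}}f_{m_{gh}}(t_h),\qquad \hat P(g)=\frac{k_g+1}{k+G},\tag{2}$$

and absent classes have score zero. The estimated posterior is $\hat\eta_g=S_g/\sum_hS_h$, or $k_g/k$ if all scores vanish. Local SDA predicts a class of least expected cost under $\hat\eta$. For $k\le3$ it reverts to the nearest local centroid.

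Let $L_n$ be the risk given the training set and $L^*$ the Bayes risk. For any fixed cost matrix, $L_n-L^*$ is at most a constant times $\int\|\hat\eta-\eta\|_1\,d\nu$. Call $k=k_n$ *admissible* if $k\to\infty$ and $k/n\to0$. From $e^y\ge1+y$ and (1), with $1/0=\infty$,

$$f_{m_{gh}}(t_h)\le\frac1{m_{gh}+t_h}\le\frac K{\bar d_g}.\tag{3}$$

Let $B(x,t)=\{z:d(x,z)\le t\}$ and $r_x(p)=\inf\{t\ge0:\nu(B(x,t))\ge p\}$. Then $\nu(B(x,t))\ge p$ exactly when $t\ge r_x(p)$. If $x$ is an atom, $r_x(p)=0$ for small $p$. Otherwise $r_x(p)>0$. By separability, $r_x(p)\to0$ as $p\to0$ for almost every $x$.

The next lemma shows that (N1) and (N2) are doubling and reverse doubling conditions, required only in probability.

**Lemma 1:** Conditions (N1) and (N2) are equivalent, respectively, to

$$\lim_{M\to\infty}\limsup_{p\to0}\nu\{x:r_x(Mp)<A\,r_x(p)\}=0\quad\text{for all }A>1,\tag{4}$$

$$\lim_{M\to\infty}\limsup_{p\to0}\nu\{x:r_x(Ap)>M\,r_x(p)\}=0\quad\text{for all }A>1.\tag{5}$$

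In (4) it suffices to take $A=2$.

**Proof:** If $r_x(M^jp)<2^jr_x(p)$, then $r_x(M^{i+1}p)<2r_x(M^ip)$ for some $i<j$. This proves the last claim.

We may write $R_j=r_X(U_{(j)})$, where the $U_{(j)}$ are the order statistics of $n$ uniform variables independent of $X$. Take $n=\lceil1/p\rceil$. For small $p$, the event $\{U_{(1)}\ge p,\ U_{(M)}\le4Mp\}$ has probability at least $(1-p)^n-1/4>1/10$. On it, $r_X(4Mp)<2r_X(p)$ implies $R_M<2R_1$. Thus (N1) implies (4).

The event $\{U_{(1)}\le p,\ U_{(2)}\ge Ap\}$ has probability tending to $e^{-A}$. On it, $r_X(Ap)>Mr_X(p)$ implies $R_2>MR_1$. Thus (N2) implies (5).

Conversely, Markov's inequality bounds both $P(U_{(j)}<\theta j/n)$ and $P(U_{(j)}>j/(\theta n))$ by $\theta$. Hence

$$P(R_M<2R_1)\le2\theta+\nu\{r_x(\theta M/n)<2r_x(1/(\theta n))\},$$

$$P(R_2>MR_1)\le2\theta+\nu\{r_x(2/(\theta n))>Mr_x(\theta/n)\}.$$

Let $n\to\infty$, then $M\to\infty$, then $\theta\to0$. ∎

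## 4. Examples

### 4.1. Atomic Distributions

If $\nu$ is purely atomic, then $P(R_M=0)\to1$ for every $M$, so both conditions hold. The fitted laws are eventually point masses, so discrete and continuous similarity ranges give the same predictions. The atomic step of our proof does not use (1). Theorem 1 therefore contains the theorem of Cazzanti and Gupta.

### 4.2. Densities, Manifolds and Fractals

Suppose that almost every non-atom $x$ has an exponent $a(x)>0$ such that $\nu(B(x,t))/t^{a(x)}$ stays between two positive constants as $t\to0$. The constants may depend on $x$. Then $r_x(p)$ is of order $p^{1/a(x)}$, and Fatou's lemma gives (4) and (5).

By the Lebesgue–Besicovitch differentiation theorem, this covers every density on $\mathbb R^D$, on a $C^1$ submanifold, or on an Ahlfors regular subset. It also covers countable mixtures of these with each other and with atoms. The dissimilarity may be anything comparable to a power of Euclidean distance. Examples are cosine dissimilarity on a sphere and Kullback–Leibler divergence on a compact subset of the open simplex.

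### 4.3. A Distribution with Gaps

Let $X=\sum_{j\ge1}\xi_j4^{-j^2}$ with independent fair bits $\xi_j$, and let $d(x,z)=|x-z|$. For $2^{-j}<p\le2^{1-j}$, the radius $r_x(p)$ is within a factor of two of $4^{-j^2}$. Thus $r_x(2p)/r_x(p)\to\infty$ uniformly on the support. Here (N1) holds and (N2) fails.

## 5. Consistency

Two lemmas prepare the theorem. The first controls the bias of local averages.

**Lemma 2:** (a) Let $W$ be Borel, and let $v:W\to(0,1]$ be Borel with $\nu(B(x,2Kv(x)))\le\alpha$ on $W$. Then $\nu\{x\in W:d(x,z)\le v(x)\}\le\alpha$ for every $z$.

(b) Under (N1), for every bounded Borel $\phi$,

$$\Delta_p\phi(x):=\frac1p\int_{B(x,r_x(p))}|\phi(z)-\phi(x)|\,d\nu(z)\to0\quad\text{in $\nu$-measure as }p\to0.$$

**Proof:** (a) If the set is nonempty, choose $x_0$ in it with $v(x_0)$ at least half the supremum of $v$ over it. By (1), the set lies in $B(x_0,2Kv(x_0))$.

(b) At an atom, $\Delta_p\phi$ is eventually zero. Fix $\epsilon>0$. By (4) there is $M$ such that, for small $p$, the set $W$ of non-atoms with $r_x(p)\le1$ and $2Kr_x(p)<r_x(Mp)$ omits non-atomic mass at most $\epsilon$. Part (a) and Fubini's theorem give $\int_W\Delta_p\phi\,d\nu\le2M\int|\phi|\,d\nu$ for every $\phi$.

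For bounded continuous $\psi$, bounded convergence gives $\int_W\Delta_p\psi\,d\nu\to0$. Such $\psi$ are dense in $L^1(\nu)$, and $\Delta_p\phi\le\Delta_p\psi+\Delta_p(\phi-\psi)$. ∎

The main difficulty is that a locally rare class can have a huge likelihood if its few members lie very close to the test point. The next lemma shows that few test points are affected, however those members are placed.

**Lemma 3:** Let $W,v,\alpha$ be as in Lemma 2(a). Put $u(x)=r_x(p/4)$ and $w(x)=r_x(bp)$, where $0<b<1/4$, and suppose $v\le w\le u/(2K^3)$ on $W$. Let $z_1,\dots,z_l$ be any points. Suppose that for every $x\in W$,

$$\sigma(x):=\#\{i:d(x,z_i)\le v(x)\}\ \ge\ \tfrac12\#\{i:d(x,z_i)<u(x)\}\ >0.$$

Then $\nu(W)\le2\alpha/(bp)$.

**Proof:** Suppose $x,x'\in W$ and the balls $B(x,w(x))$ and $B(x',w(x'))$ meet. We claim that $u(x')\le Ku(x)$. We may assume $u(x')\ge u(x)$. Then $d(x',x)\le u(x')/(2K^2)$, so

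$$B(x,u(x))\subseteq B\big(x',\max\{u(x')/(2K),\,Ku(x)\}\big).$$

The left side has mass at least $p/4$, so the radius on the right is at least $u(x')$. This proves the claim. Two applications of (1) now show that every $z\in B(x',w(x'))$ satisfies

$$d(x,z)\le K^2\max\{w(x),w(x')\}<u(x).\tag{6}$$

Let $W_i=\{x\in W:d(x,z_i)\le v(x)\}$, and ignore indices for which this is empty. Choose $x_i\in W_i$ minimizing $\sigma$, and let $B_i=B(x_i,w(x_i))$. Since $\nu(W_i)\le\alpha$ and $\nu(B_i)\ge bp$,

$$\nu(W)=\sum_i\int_{W_i}\frac{d\nu}{\sigma}\le\sum_i\frac{\alpha}{\sigma(x_i)}\le\frac\alpha{bp}\int\sum_{i:\,y\in B_i}\frac1{\sigma(x_i)}\,d\nu(y).$$

Fix $y$ and let $I=\{i:y\in B_i\}$. By (6), $d(x_i,z_j)<u(x_i)$ for all $i,j\in I$. Hence $\sigma(x_i)\ge|I|/2$ for $i\in I$, and the integrand is at most $2$. ∎

**Theorem 1:** Assume (N1) and (N2). For every $G$, every $\eta$ and every admissible $k$,

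$$\int\|\hat\eta-\eta\|_1\,d\nu\to0\quad\text{almost surely}.$$

Hence $L_n\to L^*$ almost surely and in expectation, for every cost matrix.

**Proof:** *Atoms.* At an atom $x$, almost surely the neighbors are eventually the first $k$ copies of $x$. Every likelihood factor in (2) is then $1$, and $\hat\eta(x)\to\eta(x)$ by the strong law. There are countably many atoms, so their contribution to the integral tends to zero almost surely.

*A good set of non-atoms.* Fix $\epsilon\in(0,1)$. Write $p=k/n$, $r=r_x(2p)$, $u=r_x(p/4)$ and $w=r_x(bp)$. By (4), (5) and (4), we can choose in turn $b<1/4$, $\delta<1/2$ and $M$ so that, for large $n$,

$$r\le1,\qquad 2K^3w\le u,\qquad 4K\delta r<r_x(\epsilon bp),\qquad 2Kr<r_x(Mp)\tag{7}$$

for all non-atoms outside a set of mass $\epsilon/2$.

Now fix a small $\tau>0$. Let $E_n$ be the set of non-atoms that satisfy (7) and $\max_g\Delta_{2p}\eta_g(x)\le\tau$. By Lemma 2(b), $E_n$ eventually omits non-atomic mass at most $\epsilon$.

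*Sampling error.* Call $x\in E_n$ *typical* if both of the following hold.

(i) At least $k$ samples lie in $B(x,r)$, at least $bk/2$ lie in $B(x,w)$, and at most $k/2$ satisfy $d(x,X_i)<u$.

(ii) For every $g$, for $\phi\equiv1$, and for each $\phi=d(\cdot,X_j)/(Kr)$ with $j\in N$,

$$\Big|\frac1k\sum_{i\in N}\phi(X_i)\big(I_{\{Y_i=g\}}-\eta_g(x)\big)\Big|\le5\tau.\tag{8}$$

By Chernoff's bounds, (i) fails with probability exponentially small in $k$. So does the inequality $\sum_{X_i\in B(x,r)}|\eta_g(X_i)-\eta_g(x)|\le4\tau k$, whose left side has mean at most $2\tau k$.

Under (i), the weights $\phi(X_i)$ lie in $[0,1]$. Given the unlabeled samples, Hoeffding's inequality gives $|\sum_{i\in N}\phi(X_i)(I_{\{Y_i=g\}}-\eta_g(X_i))|\le\tau k$, except with probability $2e^{-2\tau^2k}$. Let $V_n$ be the mass of the atypical points of $E_n$. A union bound gives $E[V_n]=O(ke^{-ck})$ for some $c>0$.

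Whether $x$ is typical depends only on the indexed, labeled samples in $B(x,r)$. By Lemma 2(a) and (7), replacing one training pair changes $V_n$ by at most $2Mp$. McDiarmid's inequality gives

$$P(V_n>E[V_n]+\gamma)\le\exp\big(-\gamma^2n/(2M^2k^2)\big).$$

Use this bound when $k\le n^{1/3}$, and Markov's inequality otherwise. By the Borel–Cantelli lemma, $V_n\to0$ almost surely.

*Concentrated classes.* Let $W_g$ be the set of typical $x$ with $k_g>0$ and $\bar d_g\le\delta r$. For such $x$, at least half of $N_g$ lies in $B(x,2\delta r)$. By (i), $N_g$ contains every class $g$ sample with $d(x,X_i)<u$. Apply Lemma 3 to the class $g$ samples, with $v=2\delta r$ and $\alpha=\epsilon bp$, as (7) permits. It gives $\nu(W_g)\le2\epsilon$ for every training set.

*Cancellation of the likelihoods.* Let $x$ be typical and outside every $W_g$. Put $\bar m_h=k^{-1}\sum_{i\in N}d(X_i,\mu_h)$. At least $bk/2$ neighbors $z$ have $d(x,z)\le w$, and at least $k/2$ neighbors $z'$ have $d(x,z')\ge u$. If one of each had dissimilarity below $u/K^2$ to $\mu_h$, then (1) would give $d(x,z')<u$. Since $u\ge2\delta r$, it follows that

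$$b\delta/K^2\le\bar m_h/r\le K.$$

Put $\Lambda=\prod_hf_{\bar m_h/r}(t_h/r)$ and $\Lambda_g=\prod_hf_{m_{gh}/r}(t_h/r)$, with $\Lambda_g=0$ for absent classes. The scores are proportional to $\hat P(g)\Lambda_g$. In the rest of the proof, constants do not depend on $n$, $x$ or $\tau$. Since $t_h\le r$, the number $\Lambda$ lies between two positive constants. By (3), $\Lambda_g\le(K/\delta)^G$.

By (8), $|k_g/k-\eta_g(x)|\le5\tau$. For present classes, (8) also gives $|(k_g/k)m_{gh}-\eta_g(x)\bar m_h|\le5\tau Kr$. As $m_{gh}\le Kr$,

$$\eta_g(x)\,|m_{gh}-\bar m_h|\le10\tau Kr.\tag{9}$$

If $\eta_g(x)\ge\sqrt\tau$, then class $g$ is present, and (9) gives $\Lambda_g=\Lambda+O(\sqrt\tau)$. Otherwise both $\hat P(g)\Lambda_g$ and $\eta_g(x)\Lambda$ are $O(\sqrt\tau+1/k)$. In either case,

$$\hat P(g)\Lambda_g=\eta_g(x)\Lambda+O(\sqrt\tau+1/k).$$

Normalizing, and adding the exceptional sets, we obtain almost surely

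$$\limsup_n\int\|\hat\eta-\eta\|_1\,d\nu\le2(1+2G)\epsilon+O(\sqrt\tau).$$

Let $\tau\to0$ and then $\epsilon\to0$ along sequences. ∎

## 6. Inconsistency and Its Repair

In Sections 6.1 and 6.2 there are two classes and the cost is zero-one. When both classes are present, $\hat P(2)/\hat P(1)\ge1/k$.

### 6.1. Necessity of the Conditions

The likelihood can overrule the vote in two ways. A small class may lie close to the test point, or the test point may lie far from its whole neighborhood.

**Lemma 4:** Let $k\ge4$, with both classes present. Local SDA predicts class 2 in each of the following cases.

(a) Class 2 has exactly two neighbors $z,z'$, with $Kd(x,z)<d(x,z')=:a$, and $\bar d_1\ge M_0ka$. Here $M_0$ depends only on $K$.

(b) For some $T,c,m>0$ and $h=1,2$, we have $T\le t_h\le cT$ and $m\le m_{2h}\le T$, while $m_{11}<m/(4c+2\log k)$.

**Proof:** (a) By (1), $a/K\le d(z,z')\le2Km_{2h}$, and hence $t_h\le K\max\{a,2m_{2h}\}\le2K^3m_{2h}$. Also $m_{2h}\le K\max\{a,t_h\}$. With (3), this gives

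$$f_{m_{2h}}(t_h)\ge\frac{e^{-2K^3}}{K\max\{a,t_h\}},\qquad f_{m_{1h}}(t_h)\le\frac K{\max\{\bar d_1,t_h\}}.$$

Since $t_2\le a\le\bar d_1$, we get $S_2\ge S_1e^{-4K^3}\bar d_1/(K^4ka)$, and $S_2>0$. Take $M_0=2K^4e^{4K^3}$.

(b) If $m_{11}=0$, then $S_1=0<S_2$. Otherwise $ye^{-y}\le e^{-y/2}$ gives $f_{m_{11}}(t_1)\le T^{-1}e^{-T/(2m_{11})}$. Also $f_{m_{12}}(t_2)\le T^{-1}$ and $f_{m_{2h}}(t_h)\ge T^{-1}e^{-cT/m}$. Hence

$$\log\frac{S_2}{S_1}\ge-\log k+\frac Tm\Big(\frac m{2m_{11}}-2c\Big)>0.\qquad∎$$

The next lemma describes what a failure of (N1) forces in $\mathbb R^D$. Regard $X,X_1,\dots,X_n$ as one family, with repeated points counted separately. For a member $x$, let $a_x$ be the norm distance to the nearest other member. Given $\Gamma$, let $C_x$ consist of the other members within distance $\Gamma a_x$, and put $C_x^+=C_x\cup\{x\}$.

Call $x$ *remote* if $a_x>0$, $|C_x|\ge k$ and $\operatorname{diam}C_x\le a_x/\Gamma$. Call a remote $x$ *$J$-exposed* if some remote $y$ satisfies

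$$C_y^+\subseteq C_x,\qquad|C_x\setminus C_y|\le J,\qquad\|x-y\|<\|x-z\|\ \text{ for all }z\in C_y.$$

We use the well-separated pair decomposition [Callahan & Kosaraju, 1995] in the following form. For any $n$ points in $\mathbb R^D$, there is a list of $O(n)$ pairs $(y_0,z_0)$ such that each pair $y\ne z$ of the points satisfies $\|y-y_0\|,\|z-z_0\|\le\|y_0-z_0\|/4$ for some listed pair. The constant depends only on $D$ and the norm.

**Lemma 5:** Let $d(x,z)=\|x-z\|^\beta$ on $\mathbb R^D$, and suppose (N1) fails. Then there are $c>0$ and an integer $J$ with the following property. For every $k>J$ and every $\Gamma\ge\max\{8,2^{1/\beta}\}$, there are arbitrarily large $n$ with $P(X\text{ is $J$-exposed})\ge c$.

**Proof:** By Lemma 1 there is $c>0$ such that, for every $M$, the set $V=\{x:r_x(Mp)<2r_x(p)\}$ has mass at least $3c$ for arbitrarily small $p$. Take such a $p\le M^{-1}$ and put $n=\lceil1/(p\sqrt M)\rceil$, so that $np\le2/\sqrt M$. Write $\varrho=r_x(p)^{1/\beta}$.

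*Many points are remote.* For $x\in V$, the open norm ball of radius $\varrho>0$ has mass at most $p$, and the closed ball of radius $\Gamma\varrho$ has mass at least $Mp$. Given $X\in V$, with probability tending to one as $M\to\infty$, the first ball holds no training sample and the second holds at least $k$.

If this happens and $X$ is not remote, then two training samples $y,z$ lie within $\Gamma^2\varrho$ of $X$ and satisfy $\|y-z\|>\varrho/\Gamma$. Let $(y_0,z_0)$ be their listed pair and $l=\|y_0-z_0\|$. Since $l/2\le\|y-z\|\le3l/2$,

$$\varrho\ge l/(4\Gamma^2),\qquad\|X-y_0\|\le2\Gamma^3l.$$

Fix the training samples. For each listed pair, cover the ball of radius $2\Gamma^3l$ about $y_0$ by $O_\Gamma(1)$ Borel sets of diameter less than $l/(4\Gamma^2)$. Any such set that contains an $x$ with $\varrho\ge l/(4\Gamma^2)$ has mass at most $p$. This case therefore has probability $O_\Gamma(np)$. For large $M$, we conclude that $P(X\text{ is remote})\ge2c$.

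*Remote points are nested.* For remote $x$, we have $\operatorname{diam}C_x^+\le2a_x$. Let $x,y$ be different remote members with $a_y\le a_x$, and suppose $C_x^+$ meets $C_y^+$. Then $C_y^+$ lies within $4a_x$ of $x$, so $C_y^+\subseteq C_x^+$. In particular $y\in C_x$, so $a_y\le a_x/\Gamma$, and thus $x\notin C_y^+$. Hence $C_y^+\subseteq C_x$.

Partition the unit sphere into $Q$ sets of diameter at most $1/4$. Color each remote $x$ by the set containing the direction of $x-z_x$, where $z_x$ is a nearest other member. Replacing $z_x$ by any $z\in C_x$ moves this direction by at most $2/\Gamma\le1/4$.

Suppose $x$ and $y$ have the same color, $C_y^+\subseteq C_x$, and $z\in C_y$. The directions of $x-z$ and $y-z$ differ by at most $3/4$, and $0<\|y-z\|\le\|x-z\|$. Therefore

$$\|x-y\|\le\big(\|x-z\|-\|y-z\|\big)+\tfrac34\|y-z\|<\|x-z\|.$$

*Counting.* For each color, the sets $C_x^+$ form a forest under inclusion. Its leaves are disjoint, so there are at most $(n+1)/k$ leaves, and at most as many nodes with several children. As $x$ ranges over nodes with a single child $y$, the sets $C_x^+\setminus C_y^+$ are disjoint. At most $(n+1)/J$ of them have more than $J$ members. Every remaining node is $J$-exposed, because $|C_x\setminus C_y|=|C_x^+\setminus C_y^+|$. By exchangeability,

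$$P(X\text{ is $J$-exposed})\ge2c-Q(2/k+1/J).$$

Take $J=\lceil3Q/c\rceil$. ∎

**Theorem 2:** (a) In any space of Section 3, suppose (N1) holds and (N2) fails. Then there are noiseless labels and an admissible $k$ with $\limsup E[L_n]>L^*=0$.

(b) Let $d(x,z)=\|x-z\|^\beta$ on $\mathbb R^D$, and suppose (N1) fails. Then for $\eta_2\equiv1/3$ there is an admissible $k$ with $\limsup E[L_n]>L^*=1/3$.

Consequently, for every such $d$ and every $\nu$ on $\mathbb R^D$, the following are equivalent:

- (N1) and (N2) hold.
- $E[L_n]\to L^*$ for all $\eta$ and all admissible $k$.
- $L_n\to L^*$ almost surely for all $\eta$ and all admissible $k$.

**Proof:** The equivalence follows from (a), (b) and Theorem 1. In (a) and (b) it suffices to define $k$ along a subsequence of sample sizes, and to use $\lceil\sqrt n\rceil$ elsewhere.

(a) Since (5) fails, there are an integer $A\ge2$ and $c>0$ such that, for every $M$,

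$$\nu\{r_x(Ap)>Mr_x(p)\}\ge4c$$

for arbitrarily small $p$. By (4), choose an integer $J\ge4$ such that, for small $p$, we have $r_x(p/8)\ge2Kr_x(p/(2J))$ outside a set of mass $c$.

For each integer $\ell$, put $k=16AJ\ell$ and $M=2M_0k$. Choose a very small $p$ as above, and put $n=\lceil4J\ell/p\rceil$. We arrange that $p\to0$ and that $n$ increases with $\ell$. Then $k\to\infty$ and $k/n\to0$. By Chernoff's bounds, with probability tending to one as $\ell\to\infty$,

$$U_{(\ell)}\le\frac p{2J},\quad U_{(J\ell)}\ge\frac p8,\quad U_{(2J\ell)}\le p,\quad U_{(k/2)}\ge Ap,\quad U_{(k)}\le8Ap.$$

Apply Lemma 2(b) to the indicator of the set of atoms. For fixed $\ell$ the product $np$ is bounded. Hence, as $p\to0$, the probability that $X$ is a non-atom and some training sample in $B(X,r_X(8Ap))$ is an atom tends to zero. So does the probability that $X$ is an atom with $r_X(Ap)>0$.

We can therefore ensure, for large $\ell$, that the following event $F_\ell$ has probability at least $2c$: the test point and its neighbors are distinct non-atoms, $KR_\ell<R_{J\ell}$, and $MR_{2J\ell}\le R_{k/2}$.

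On $F_\ell$, consider the following label pattern. The test point has label 1, and exactly two neighbors have label 2, one of rank at most $\ell$ and one of rank in $(J\ell,2J\ell]$. Then $\bar d_1\ge R_{k/2}/2$, and Lemma 4(a) shows that the classifier errs. If the $k+1$ labels were independent and equal to 2 with probability $1/k$, the pattern would have probability

$$J\ell^2k^{-2}(1-1/k)^{k-1}\ge c_1:=1/(256eA^2J).$$

It remains to obtain one fixed labeling. Let $e_\ell(H)$ be the expected error at stage $\ell$ when class 2 is exactly the Borel set $H$. Borel sets modulo null sets form a complete metric space under $\nu(H\triangle H')$, and $e_\ell$ is $(n+1)$-Lipschitz on it.

Suppose $e_\ell(H)\to0$ for every $H$. By Baire's theorem, there is an open ball inside $\{H:\nu(H)<c\}$ on which $e_\ell\le cc_1/2$ for all large $\ell$. By regularity of $\nu$, this ball contains a closed set $H_0$.

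At stage $\ell$, take a finite Borel partition of $\mathcal B$ that separates the $k+1$ points on $F_\ell$, except with probability $1/\ell$. One exists by separability. Form $H$ by adding each cell to $H_0$ independently with probability $1/k$. As $E[\nu(H\setminus H_0)]\le1/k$, the set $H$ lies in the ball with probability tending to one. Thus $\limsup E[e_\ell(H)]\le cc_1/2$.

On the other hand, $H_0$ is closed and $R_k\to0$ in probability. So with probability at least $c-o(1)$, the event $F_\ell$ holds and the $k+1$ points lie in different cells and outside $H_0$. Their labels are then independent, as required above. Thus $\liminf E[e_\ell(H)]\ge cc_1$, a contradiction.

(b) Take $c$ and $J$ from Lemma 5. For each large $k$, choose $\Gamma\ge\max\{8,2^{1/\beta}\}$ with $(\Gamma/2)^\beta>k(2^{\beta+2}+2\log k)$. Then choose $n\ge k^2$ from that lemma, increasing with $k$.

Suppose $X$ is $J$-exposed, with witness $y$. Its neighbors lie in $C_X$, and at most $J<k$ of them lie outside $C_y$. So some $z\in C_y$ is a neighbor, and hence so is the closer point $y$. With conditional probability at least $3^{-J-1}$, the point $z$ and all neighbors outside $C_y$ have label 2.

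If class 1 is then absent, the prediction is 2. Otherwise put $T=a_X^\beta$. Class 2 contains $y$ and $z$, and class 1 lies in $C_y$, so

$$T\le t_h\le2^\beta T,\qquad(a_y/2)^\beta/k\le m_{2h}\le T,\qquad m_{11}\le(a_y/\Gamma)^\beta.$$

By Lemma 4(b), the prediction is again 2. Hence $E[L_n]\ge1/3+c\,3^{-J-2}$ along the subsequence. ∎

### 6.2. Cross-validation

In practice $k$ is chosen from the data, and one might hope that this avoids the sequences of Theorem 2. Write $L_{n,k}$ for the conditional risk with neighborhood size $k$.

**Theorem 3:** For $d(x,z)=|x-z|$, there is a compactly supported distribution on $\mathbb R$, with $\eta$ continuous on its support, such that

$$\liminf_{n\to\infty}E\Big[\min_{1\le k\le n}L_{n,k}\Big]>L^*.$$

**Proof:** *Construction.* We use three Cantor sets with interleaved scales. Start with the cells $[0,1]$, $[3,4]$ and $[6,7]$, of levels $1,2,3$. Put $q_1=q_2=q_3=1$. For $j\ge4$, put $q_j=2^{-5^j}$, $b_j=q_{j-3}/q_j$ and $\theta_j=q_j^3$. A cell $[o,o+l]$ of level $j-3$ has $b_j$ children of level $j$,

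$$o+l\theta_j^i\,[1,1+\theta_j],\qquad i=1,\dots,b_j.$$

Give each level $j$ cell mass $\pi q_j$, where $\pi=(1-\zeta)/3$ and $\zeta\le1/16$ is chosen below. Put the remaining mass $\zeta$ at the point $-\zeta^{-2}$, with $\eta_2=2/5$ there. Elsewhere on the support, put

$$\eta_2(x)=\tfrac14+\sum_j(-1)^{i_j(x)}2^{-j}\in[\tfrac16,\tfrac13].$$

The sum runs over the levels $j\ge4$ of the cells containing $x$, and $i_j(x)$ is the child index. Predicting class 2 at any point costs at least $1/5$ more than the Bayes decision.

By induction, each cell is separated from the rest of the support by at least its own length. Hence a point in child $i$ takes its neighbors first from child $i$, and then from children $i+1,\dots,b_j$ in order. With $T=l\theta_j^i$, those later children lie in $[o,o+2\theta_jT]$.

Fix a large absolute constant $j_0$ and put $p_0=q_{j_0}^{1/3}$. The intervals $[q_j^{4/3},q_j^{1/3}]$, $j\ge4$, are disjoint. So for some residue class of $j$ modulo 3, none of them contains $1/n$ or $k/n$. If $k/n\le p_0$, let $j$ be the least index in this class with $q_j^{1/3}<k/n$. Then $j>j_0$ and $k/n<q_{j-3}^{4/3}$. Moreover, either $1/n>q_j^{1/3}$ (Case 1) or $1/n<q_j^{4/3}$ (Case 2). Case 3 is $k/n>p_0$.

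*Case 1.* Replace $j$ by the least index, in any class, with $q_j^{1/3}<1/n$. This index depends only on $n$, and every $k$ of Case 1 still satisfies $k<nq_{j-3}^{4/3}$. Also $n^2q_j\to0$ and $nq_{j-3}\to\infty$.

With probability at least $1/8$, the test point lies in a level $j$ cell with index $i\le b_j/2$. Except with vanishing probability, no two of the $n+1$ points share a level $j$ cell, and the later siblings hold more than $\max\{3,nq_{j-3}^{4/3}\}$ samples. With conditional probability at least $6^{-3}$, the three nearest neighbors have label 2.

On this event, the prediction is 2 for all these $k$. This is clear if class 1 is absent. Otherwise, let $Z$ be the distance of the nearest neighbor from $o$. All other neighbors lie in $[o,o+2\theta_jZ]$, so

$$T/2\le t_h\le2T,\qquad Z/(2k)\le m_{2h}\le T/2,\qquad m_{11}\le2\theta_jZ.$$

Since $\theta_j<n^{-9}$, Lemma 4(b) applies. Let $V_n$ be the mass assigned to class 2 simultaneously by all $k<nq_{j-3}^{4/3}$. We have shown that $\liminf E[V_n]\ge1/1728$.

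*Case 2.* Consider the event that, for every $j\ge4$ with $n>q_j^{-4/3}$, each class count in each level $j$ cell is within a factor $1\pm4^{-j}$ of its mean. By Chernoff's bounds, it fails with probability at most

$$\sum_{j\ge4:\ n>q_j^{-4/3}}4q_j^{-1}\exp(-16^{-j}nq_j/72).$$

This tends to zero by dominated convergence, since $nq_j>q_j^{-1/3}$ in every term.

Work on this event, and let $x$ lie in a level $j$ cell with even index $i\le b_j/2$. Such points have mass at least $1/16$. The neighborhood consists of $J$ consecutive complete children and possibly part of one more, where $q_j^{-2/3}\le J\le q_j^{-1}$.

Let $e_g$ be the mean of $\eta_g$ over the parent cell. The alternating terms cancel, so $k_g=Jn\pi q_je_g(1+O(4^{-j}))$. The fraction $\alpha_g$ of class $g$ neighbors that lie in the cell of $x$ therefore satisfies

$$J\alpha_1=1-2^{-j}/e_1+O(4^{-j}),\qquad J\alpha_2=1+2^{-j}/e_2+O(4^{-j}).$$

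The centroids are medians, so they lie in the later children. Hence $t_h/T=1+O(\theta_j)$ and $m_{gh}/T=\alpha_g+O(\theta_j)$, with $J\theta_j\le4^{-j}$. It follows that

$$\log\frac{S_2}{S_1}=\sum_{h=1}^2\Big(\frac{t_h}{m_{1h}}-\frac{t_h}{m_{2h}}\Big)+O(1)\ge J2^{-j}-O(1).\tag{10}$$

All constants here are absolute, so this is positive once $j_0$ is large.

*Case 3.* Let $x$ be the atom, whose neighbors are the $k$ leftmost samples. Put $T=\zeta^{-2}$ and $J=k/(n\zeta)\in[p_0/\zeta,1/\zeta]$. Let $\alpha_g$ be the fraction of class $g$ neighbors equal to $x$.

Take $\zeta\le p_0/100$. By the Glivenko–Cantelli theorem, with probability tending to one, $0.16\le k_2/k\le0.34$ for all $k>p_0n$. With probability tending to one, we therefore have $0.7\le J\alpha_1\le1$ and $1.1\le J\alpha_2\le3$ for all these $k$. As in Case 2, $t_h/T=1+O(\zeta^2)$ and $m_{gh}/T=\alpha_g+O(\zeta^2)$. The equality in (10) then gives $\log(S_2/S_1)\ge J/10-O(1)>0$, once $\zeta$ is small enough.

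Combining the cases, with probability tending to one,

$$\min_kL_{n,k}-L^*\ge\tfrac15\min\{V_n,\tfrac1{16},\zeta\}\ge\zeta V_n/5.$$

Take expectations. ∎

### 6.3. Regularization

These failures come from fitted means that are much smaller than the neighborhood. They disappear if the means are inflated, in the spirit of regularized discriminant analysis [Friedman, 1989]. Let $\Theta$ be the largest dissimilarity among $x$ and its neighbors, and replace $m_{gh}$ in (2) by $m_{gh}+\Theta$.

**Theorem 4:** For any measurable $d\ge0$, any distribution and $4\le k\le n$, the regularized classifier satisfies

$$E\|\hat\eta(X)-\eta(X)\|_1\le c_G\Big(E\Big[\frac1k\sum_{i\in N}\|\eta(X_i)-\eta(X)\|_1\Big]+\sqrt{\frac{\log k}k}\Big),$$

where $c_G$ depends only on $G$.

**Proof:** Let $\tau$ be the largest left side of (8), with $Kr$ replaced by $\Theta$ and with $0/0=0$. By Hoeffding's maximal inequality, $E[\tau]$ is at most the expectation on the right plus $\sqrt{\log(2G(k+1))/(2k)}$.

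If $\Theta=0$, all likelihood factors equal $1$. Otherwise, as in (9), $\eta_g(x)|m_{gh}-\bar m_h|\le2\tau\Theta$ for present classes. On $[0,1]^2$, the function $(m,t)\mapsto f_{1+m}(t)$ is Lipschitz and lies in $[1/(2e),1]$. In both cases, the scores are proportional to $\eta_g(x)\Lambda+O_G(\tau+1/k)$ for a common $\Lambda\ge(2e)^{-G}$. Hence $\|\hat\eta-\eta\|_1=O_G(\tau+1/k)$. ∎

For powers of a norm on $\mathbb R^D$ and admissible $k$, the expectation on the right tends to zero for every distribution [Stone, 1977, Devroye et al., 1996]. The regularized classifier is therefore universally consistent there.

## 7. Discussion

We have extended the consistency of local SDA from atomic distributions to all distributions satisfying (N1) and (N2), with almost sure convergence and for non-metric dissimilarities. For powers of a norm, this class cannot be enlarged. Outside it, the fitted likelihoods can overrule a correct vote, and cross-validation does not always help.

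Two questions remain. First, we proved that (N1) is necessary only for powers of a norm on $\mathbb R^D$, and the exact condition in infinite-dimensional spaces is open. Second, Theorem 2 concerns all admissible neighborhood sizes at once. We do not know the exact condition for a single prescribed sequence, such as $k=\lceil\sqrt n\rceil$.

## References

Callahan, P. B., & Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *Journal of the ACM*, *42*, 67–90.

Cazzanti, L., & Gupta, M. R. (2007). Local similarity discriminant analysis. *Proc. of the 24th Intl. Conf. on Machine Learning*.

Cazzanti, L., & Gupta, M. R. (2009). Regularizing the local similarity discriminant analysis classifier. *Proc. of the Intl. Conf. on Machine Learning and Applications*.

Cérou, F., & Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM: Probability and Statistics*, *10*, 340–355.

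Chaudhuri, K., & Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems 27*.

Chen, Y., Garcia, E. K., Gupta, M. R., Rahimi, A., & Cazzanti, L. (2009). Similarity-based classification: Concepts and algorithms. *Journal of Machine Learning Research*, *10*, 747–776.

Devroye, L., Györfi, L., Krzyżak, A., & Lugosi, G. (1994). On the strong universal consistency of nearest neighbor regression function estimates. *Annals of Statistics*, *22*, 1371–1385.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. New York: Springer.

Facco, E., d'Errico, M., Rodriguez, A., & Laio, A. (2017). Estimating the intrinsic dimension of datasets by a minimal neighborhood information. *Scientific Reports*, *7*, 12140.

Friedman, J. H. (1989). Regularized discriminant analysis. *Journal of the American Statistical Association*, *84*, 165–175.

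Györfi, L., Pestov, V. G., Walk, H., & Weiss, R. (2026). On k-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Györfi, L., & Weiss, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *Journal of Machine Learning Research*, *22*.

Hanneke, S., Kontorovich, A., Sabato, S., & Weiss, R. (2021). Universal Bayes consistency in metric spaces. *Annals of Statistics*, *49*, 2129–2150.

Macías, R. A., & Segovia, C. (1979). Lipschitz functions on spaces of homogeneous type. *Advances in Mathematics*, *33*, 257–270.

Nazarov, F., Treil, S., & Volberg, A. (1998). Weak type estimates and Cotlar inequalities for Calderón–Zygmund operators on nonhomogeneous spaces. *International Mathematics Research Notices*, 463–487.

Pestov, V. G. (2025). Universal consistency of the k-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

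Sadowski, P., Cazzanti, L., & Gupta, M. R. (2010). Bayesian and pairwise local similarity discriminant analysis. *Proc. of the Intl. Workshop on Cognitive Information Processing*.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, *5*, 595–620.
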